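\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

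\title{Necessary and sufficient conditions for dual representations of capital-sensitive quasiconvex systemic risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A capital-sensitive systemic risk measure assigns to a random shock the set of deterministic capital allocations that make the aggregate outcome acceptable. The known dual representations of these sets assume a concave aggregation function. We determine what is actually needed, for increasing upper semicontinuous aggregation functions and bounded shocks on an atomless space. The sets are convex for all shocks, risk levels and quasiconvex risk measures if and only if, in each direction, the aggregation function is monotone, concave, or concave after one exponential change of variable. A single expected shortfall already forces this condition. For aggregation functions on $\R^n$ with subexponential losses, it reduces to concavity on a specific family of hyperplanes, and it is necessary and sufficient for an explicit dual representation whose divergence term depends on aggregate wealth. Under coercivity and two-sided polynomial growth, we also treat the minimal total capital at fixed prices. It never has a duality gap if and only if the aggregation function is concave on the budget hyperplanes, and this holds if and only if optimal allocations always form a convex set. Both classes contain nonconcave functions.\\
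{\bf Key words:} systemic risk measure, dual representation, natural quasiconvexity, aggregation function, capital allocation\\
{\bf MSC Codes:} 91G45, 26B25, 46N10, 90C46
\end{abstract}

\section{Introduction}

The risk of a financial system depends on the joint law of its members' assets and on the mechanism by which losses travel between them. \emph{Systemic risk measures} combine these two ingredients, and their dual representations express the result in terms of prices and stress scenarios. The aim of this paper is to identify the mechanisms for which capital-sensitive systemic risk measures have such a representation.

For a single position, the principle that diversification should not increase risk is expressed by \emph{quasiconvex risk measures} (\cite{cmmm,kupper}). For $n$ institutions with a random asset vector $X$, the approach of \cite{chen} first applies an \emph{aggregation function} $\Lambda$, such as the payment to society in the clearing model of \cite{eisnoe}, and then a univariate risk measure $\rho$. Ararat and Ayg\"un \cite{aa} study the duality of $\rho\circ\Lambda$ for quasiconvex $\rho$. In their abstract theory, the inner function of the composition is \emph{naturally quasiconcave} in the sense of \cite{tanaka}. In their applications, it is concave.

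The number $\rho(\Lambda(X))$ does not tell a regulator where capital should be held. For this reason, \cite{feinstein,biagini} inject capital before aggregation. With deterministic injections, this gives the \emph{capital-sensitive} systemic risk measure
\[
R_m(X)=\{z\in\R^n\mid \rho(\Lambda(X+z))\leq m\}.
\]
Dual representations of such measures are obtained in \cite{ararat,arduca}, and of a related intrinsic measure in \cite{intrinsic}, always with concave aggregation. The quasiconvex theory of capital-sensitive measures is left open in \cite[Sect.~7]{aa}.

The set $R_m(X)$ involves only one sublevel set of $\rho$, so passing from convex to quasiconvex $\rho$ is the easy part of this problem. The difficulty lies in $\Lambda$. A representation by halfspaces requires convex values, and these can fail in models with default costs (\cite{milp}). One might expect that nothing is possible beyond concavity. Indeed, a quasiconcave sum of nonconstant functions of separate variables has at most one nonconcave term (\cite{debreu}), a quasiconcave separable utility on an atomless space is concave (\cite{monteiro}), and naturally quasiconvex conditional risk measures are convex under mild conditions (\cite{abm}). These results rely on varying the argument independently in different scenarios. They do not apply to a capital vector $z$, which is the same in all scenarios.

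Our main theorem (Theorem~\ref{main}) characterizes convex values for increasing upper semicontinuous $\Lambda$ and bounded shocks on an atomless space. If $R_m(X)$ is convex for one expected shortfall, all levels $m$ and all shocks with at most three values, then it is convex for all quasiconvex risk measures and all shocks. This happens exactly when $z\mapsto\Lambda(X+z)$ is always naturally quasiconcave, so the abstract hypothesis of \cite{aa} is necessary here. It is also equivalent to an explicit condition: in each direction, $\Lambda$ is monotone, concave, or concave after an exponential change of variable common to all parallel lines.

If $\Lambda$ is defined on $\R^n$ and has subexponential losses, the condition becomes simpler. For smooth $\Lambda$, it says that $\Lambda$ is concave on every hyperplane whose normal lies in the closed convex cone generated by the gradients of $\Lambda$. Thus returns must be diminishing when capital is moved between institutions, but they may be increasing when capital is added to all of them. In this setting we prove a dual representation that is valid exactly when the values are convex (Theorem~\ref{dual}). It has the same dual variables as the representations in \cite{aa,ararat}, but its divergence term also depends on the aggregate wealth of the system.

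A regulator may only need the minimal cost $\inf\{w\T z\mid z\in R_m(X)\}$ at one price vector $w$. Under a coercivity and growth assumption, Theorem~\ref{scalar} shows that the penalty formula of \cite[Thm.~4.6]{aa} holds for this cost, for all shocks, levels and lower semicontinuous quasiconvex risk measures, if and only if $\Lambda$ is concave on the hyperplanes with normal $w$. Such a function need not even be quasiconcave. When this condition fails, some shock has a nonconvex set of optimal allocations, and optimal allocations cannot be chosen continuously in the scenario probabilities.

The proof of the main theorem combines a one-dimensional Helly argument with translation invariance. For smooth functions, the underlying pairwise inequality is the infinitesimal form of the signed-ratio monotonicity of \cite{quah}. The proof of Theorem~\ref{scalar} uses a fixed point theorem to show that $\Lambda$ is concavelike in the sense of \cite{fan}, in the spirit of the fixed point approach to Chebyshev sets (\cite{klee}). A random walk estimate then gives concavity. A one-dimensional precedent is the nonuniqueness of location estimates for nonconvex losses in \cite{freedman}.

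The paper proceeds as follows. Section~\ref{sec:setting} describes the setting, and Section~\ref{sec:dir} introduces the directional properties of aggregation functions. Section~\ref{sec:convex} contains the main theorem, the dual representation and two special cases. Section~\ref{sec:scalar} treats the minimal total capital. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:conc} concludes. The auxiliary results are proved in Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C}.

\section{Capital-sensitive systemic risk measures}\label{sec:setting}

\subsection{Preliminaries}

We fix $n\geq2$. On $\R^n$, we write $\|\cdot\|$ for the Euclidean norm, $\leq$ for the componentwise order, $x\vee y$ for the componentwise maximum and $x\cdot y$ for the Hadamard product. The unit vectors are $e_1,\ldots,e_n$, their sum is $\one$, and $w^\perp\coloneqq\{v\in\R^n\mid w\T v=0\}$. The words increasing and decreasing are used in the weak sense.

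Let $U\subseteq\R^n$ be a nonempty open convex set with $U+\R^n_+\subseteq U$. The main cases are $U=\R^n$ and $U=\R^n_{++}$.

\begin{definition}
An \emph{aggregation function} is an increasing, upper semicontinuous and nonconstant function $\Lambda\colon U\to\R$.
\end{definition}

Throughout the paper, $\Lambda$ is an aggregation function. It is Borel measurable and, by monotonicity, bounded on compact subsets of $U$.

\subsection{Risk measures and capital allocations}

Let $(\Omega,\mathcal F,\P)$ be an atomless probability space, and let $\M(\P)$ be the set of probability measures $\Q\ll\P$. A \emph{quasiconvex risk measure} is a decreasing quasiconvex function $\rho\colon L^\infty(\R)\to[-\infty,+\infty]$. Its penalty function and the left inverse of the penalty function are
\[
\alpha_\rho(\Q,m)\coloneqq\sup\{\E_\Q[-Y]\mid\rho(Y)\leq m\},\qquad
\beta_\rho(\Q,s)\coloneqq\inf\{m\in\R\mid\alpha_\rho(\Q,m)\geq s\}.
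\]
Lower semicontinuity of $\rho$ refers to the weak$^\ast$ topology. When it holds, we have
\begin{equation}\label{eq:rho}
\rho(Y)\leq m\ \Leftrightarrow\ \forall\Q\in\M(\P)\colon\E_\Q[-Y]\leq\alpha_\rho(\Q,m),
\qquad
\rho(Y)=\sup_{\Q\in\M(\P)}\beta_\rho(\Q,\E_\Q[-Y])
\end{equation}
for all $Y\in L^\infty(\R)$ and $m\in\R$; see \cite{kupper} or \cite[Rem.~2.10, Thm.~2.13]{aa}. An example is the \emph{expected shortfall} at level $\tau\in(0,1]$, given by $\ES_\tau(Y)\coloneqq-\frac1\tau\int_0^\tau F_Y^{-1}(u)\,du$, where $F_Y^{-1}$ is the quantile function of $Y$. It is convex and lower semicontinuous.

A \emph{shock} is an element $X$ of $L^\infty(\R^n)$. We denote by $Z(X)$ the set of all $z\in\R^n$ such that $X+z$ takes values in a compact subset of $U$ almost surely. This set is convex, and it equals $\R^n$ when $U=\R^n$.

\begin{definition}
The \emph{capital-sensitive systemic risk measure} associated with $\rho$ and $\Lambda$ is
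\[
R_m(X)\coloneqq\{z\in Z(X)\mid\rho(\Lambda(X+z))\leq m\},\quad X\in L^\infty(\R^n),\ m\in\R.
\]
\end{definition}

Following \cite[Def.~3.1]{aa}, we call $z\mapsto\Lambda(X+z)$ \emph{naturally quasiconcave} if, for all $z_0,z_1\in Z(X)$ and $s\in[0,1]$, there is a deterministic $\mu\in[0,1]$ such that
\begin{equation}\label{eq:nat}
\Lambda(X+(1-s)z_0+sz_1)\geq(1-\mu)\Lambda(X+z_0)+\mu\Lambda(X+z_1)\quad\text{almost surely}.
\end{equation}

\begin{remark}\label{pad}
Expected shortfall can reproduce any finite average. Let $x_1,\ldots,x_k\in U$ and let $q\in\R^k$ be a probability vector. Let $X$ equal $x_j$ with probability $\tau q_j$ and $x_1\vee\dots\vee x_k$ with probability $1-\tau$. The last value gives the best outcome for every $z$. Hence,
\[
\ES_\tau(\Lambda(X+z))=-\sum_{j=1}^kq_j\Lambda(x_j+z)
\]
whenever $x_j+z\in U$ for all $j$.
\end{remark}

\section{Directional properties of aggregation functions}\label{sec:dir}

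In this section, we introduce the properties of $\Lambda$ that appear in our characterizations. The proofs are in Appendix~\ref{app:A}.

\begin{definition}\label{def:dir}
(i) A \emph{profile} of $\Lambda$ in direction $v\in\R^n$ is a function $t\mapsto\Lambda(x+tv)$, where $x\in U$, defined on the open interval $\{t\in\R\mid x+tv\in U\}$.\\
(ii) The direction $v$ is \emph{monotone} if all its profiles are increasing or all its profiles are decreasing.\\
(iii) For $\lambda\neq0$, a function $f(t)$ on an interval is \emph{$\lambda$-concave} if it is a concave function of $e^{\lambda t}$. It is \emph{$0$-concave} if it is concave.\\
(iv) $\Lambda$ satisfies the \emph{directional condition} if, for every nonmonotone direction $v$, there is $\lambda\in\R$ such that all profiles in direction $v$ are $\lambda$-concave.
\end{definition}

For twice continuously differentiable $\Lambda$, the requirement in (iv) reads $v\T\nabla^2\Lambda(x)v\leq\lambda\,v\T\nabla\Lambda(x)$ for all $x\in U$. The constant $\lambda$ may depend on $v$ but not on $x$.

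Let $K$ be the set of directions all of whose profiles are increasing. We define the \emph{price cone} of $\Lambda$ by
\[
W\coloneqq\{w\in\R^n\mid\forall v\in K\colon w\T v\geq0\}.
\]
If $\Lambda$ is differentiable, then $W$ is the closed convex cone generated by its gradients. We call $\Lambda$ a \emph{ridge function} if $\Lambda(x)$ depends only on $a\T x$ for some $a\in\R^n$.

\begin{lemma}\label{cones}
The set $K$ is a closed convex cone, and $\{0\}\neq W\subseteq\R^n_+$. A direction $v$ is nonmonotone if and only if $w\T v<0<\tilde w\T v$ for some $w,\tilde w\in W$. The nonmonotone directions form an open set, which is empty if and only if $\Lambda$ is a ridge function. In that case, $\Lambda$ is constant along $w^\perp$ for each $w\in W\setminus\{0\}$.
\end{lemma}

\begin{proposition}\label{lipschitz}
If $\Lambda$ satisfies the directional condition and is not a ridge function, then it is locally Lipschitz.
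\end{proposition}

For the duality results, we take $U=\R^n$ and use the following notion.

\begin{definition}
Let $w\in\R^n_+\setminus\{0\}$. The function $\Lambda\colon\R^n\to\R$ is \emph{budget concave at $w$} if it is concave on the hyperplane $\{x\in\R^n\mid w\T x=t\}$ for every $t\in\R$.
\end{definition}

\begin{assumption}\label{subexp}
We have $U=\R^n$, and $x\mapsto e^{-\varepsilon\|x\|}\Lambda(x)$ is bounded from below for every $\varepsilon>0$.
\end{assumption}

\begin{proposition}\label{budget}
Under Assumption~\ref{subexp}, the directional condition holds if and only if $\Lambda$ is budget concave at every $w\in W\setminus\{0\}$.
\end{proposition}

\section{Convex values and duality}\label{sec:convex}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $\tau\in(0,1]$. The following are equivalent.\\
(i) $R_m(X)$ is convex for every quasiconvex risk measure $\rho$, every shock $X$ and every $m\in\R$.\\
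(ii) For $\rho=\ES_\tau$, the set $R_m(X)$ is convex for every shock $X$ with at most three values and every $m\in\R$.\\
(iii) The function $z\mapsto\Lambda(X+z)$ is naturally quasiconcave for every shock $X$.\\
(iv) $\Lambda$ satisfies the directional condition.\\
Under Assumption~\ref{subexp}, they are also equivalent to the following.\\
(v) $\Lambda$ is budget concave at every $w\in W\setminus\{0\}$.
\end{theorem}

The proof rests on two lemmas. The first produces one weight $\mu$ for all scenarios. The second combines the weights obtained for different step sizes into one exponent. These lemmas and the other auxiliary results of this section are proved in Appendix~\ref{app:B}. We call a triple $(a,b,c)\in\R^3$ \emph{unimodal} if $b\geq\min\{a,c\}$.

\begin{lemma}\label{helly}
Let $\mathcal T\subseteq\R^3$ be such that every convex combination of two, not necessarily distinct, elements of $\mathcal T$ is unimodal. Then, there is $\mu\in[0,1]$ such that $b\geq(1-\mu)a+\mu c$ for all $(a,b,c)\in\mathcal T$.
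\end{lemma}

\begin{lemma}\label{exponent}
Let $\mathcal P$ be a family of real-valued upper semicontinuous quasiconcave functions, each defined on an open interval. Suppose that for every $h>0$ there is $\mu_h\in[0,1]$ such that
\begin{equation}\label{eq:step}
f(t)\geq(1-\mu_h)f(t-h)+\mu_hf(t+h)
\end{equation}
for all $f\in\mathcal P$ and all $t$ with $t\pm h$ in the domain of $f$. Then, all members of $\mathcal P$ are increasing, or all are decreasing, or all are $\lambda$-concave for a common $\lambda\in\R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
(iv)$\Rightarrow$(iii): Let $v\coloneqq z_1-z_0$. If all profiles in direction $v$ are increasing, then \eqref{eq:nat} holds with $\mu=0$. If all are decreasing, it holds with $\mu=1$. If all are $\lambda$-concave, it holds with $\mu=(e^{\lambda s}-1)/(e^\lambda-1)$, read as $\mu=s$ when $\lambda=0$.

(iii)$\Rightarrow$(i): Apply $\rho$ to \eqref{eq:nat}, and use its monotonicity and quasiconvexity.

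(i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iv): Constant shocks show that $\Lambda$ is quasiconcave. Fix $v\in\R^n$ and $h>0$, and let $\mathcal T$ consist of the triples
\[
T(x)\coloneqq(\Lambda(x-hv),\Lambda(x),\Lambda(x+hv)),\qquad x\pm hv\in U.
\]
Given two such points $x_1,x_2$ and a probability vector $q\in\R^2$, take the shock $X$ of Remark~\ref{pad}. Let $m$ be the larger of the two numbers $\ES_\tau(\Lambda(X\pm hv))$. Then, $\pm hv\in R_m(X)$, and so $0\in R_m(X)$ by (ii). This says that $q_1T(x_1)+q_2T(x_2)$ is unimodal. By Lemma~\ref{helly}, there is $\mu_h$ such that \eqref{eq:step} holds for all profiles in direction $v$. Since $h$ is arbitrary, Lemma~\ref{exponent} gives (iv).

The last assertion follows from Proposition~\ref{budget}.
\end{proof}

The proof treats each direction separately. Hence, (i)--(iv) remain equivalent when $z$ and $v$ are restricted to a subspace, as happens when institutions in the same group receive the same capital.

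For continuous $\Lambda$, expected shortfall plays no special role. Recall that $\rho$ is \emph{translative} if $\rho(Y+c)=\rho(Y)-c$ for $c\in\R$, and has the \emph{Lebesgue property} if it is continuous along uniformly bounded, almost surely convergent sequences.

\begin{proposition}\label{coherent}
Suppose that $\Lambda$ is continuous. Let $\rho\colon L^\infty(\R)\to\R$ be decreasing, translative and positively homogeneous, with the Lebesgue property. If $R_m(X)$ is convex for every shock with at most two values and every $m\in\R$, then the directional condition holds.
\end{proposition}

In particular, all coherent risk measures with the Lebesgue property have convex values for the same continuous aggregation functions.

\begin{remark}
Theorem~\ref{main} also settles the question for a fixed certainty equivalent $\rho(Y)=\ell^{-1}(\E[\ell(-Y)])$, where $\ell\colon\R\to\R$ is continuous and strictly increasing. Applying the theorem with $\tau=1$ to the aggregation function $-\ell(-\Lambda)$, we see that all sets $R_m(X)$ are convex if and only if $-\ell(-\Lambda)$ satisfies the directional condition.
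\end{remark}

\subsection{The dual representation}\label{sec:dual}

Let $U=\R^n$. The usual conjugate $\Phi(y)\coloneqq\sup_{x\in\R^n}(\Lambda(x)-y\T x)$ determines only the concave envelope of $\Lambda$. We replace it with the \emph{budget conjugate}
\[
\Phi_w(y,t)\coloneqq\sup\{\Lambda(x)-y\T x\mid w\T x=t\},\qquad w\in\R^n_+\setminus\{0\},\ y\in\R^n,\ t\in\R.
\]
Restricting the supremum to a closed ball gives an upper semicontinuous function of $(y,t)$, so $\Phi_w$ is Borel measurable.

Let $\D$ be the set of triples $(w,\S,\Q)$, where $w\in\R^n_+\setminus\{0\}$, $\Q\in\M(\P)$, and $\S=(\S_1,\ldots,\S_n)$ consists of probability measures $\S_i\ll\Q$. We write $\E_\S[X]$ and $\frac{d\S}{d\Q}$ for the vectors with components $\E_{\S_i}[X_i]$ and $\frac{d\S_i}{d\Q}$. For $(w,\S,\Q)\in\D$, we define
\begin{align*}
\Gamma(X;w,\S,\Q)&\coloneqq w\T\E_\S[X]+\E_\Q\Big[\Phi_w\Big(w\cdot\frac{d\S}{d\Q},w\T X\Big)\Big],\\
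c_m(X;w,\S,\Q)&\coloneqq\sup\Big\{c\in\R\ \Big|\ w\T\E_\S[-X]-c-\E_\Q\Big[\Phi_w\Big(w\cdot\frac{d\S}{d\Q},w\T X+c\Big)\Big]>\alpha_\rho(\Q,m)\Big\},
\end{align*}
with $\sup\emptyset=-\infty$. Since $\Lambda(x)\leq y\T x+\Phi_w(y,w\T x)$, the expectations exist in $(-\infty,+\infty]$, and
\begin{equation}\label{eq:weak}
\E_\Q[\Lambda(X)]\leq\Gamma(X;w,\S,\Q).
\end{equation}

The left side of the inequality defining $c_m$ equals $-\Gamma(X+z;w,\S,\Q)$ for every $z$ with $w\T z=c$. If that inequality holds, then $\E_\Q[-\Lambda(X+z)]>\alpha_\rho(\Q,m)$ for all such $z$ by \eqref{eq:weak}, and for all $z$ with $w\T z\leq c$ by monotonicity. Therefore, for every aggregation function on $\R^n$,
\begin{equation}\label{eq:chain}
R_m(X)\subseteq\{z\mid\E_\Q[-\Lambda(X+z)]\leq\alpha_\rho(\Q,m)\}\subseteq\{z\mid w\T z\geq c_m(X;w,\S,\Q)\}.
\end{equation}

\begin{theorem}\label{dual}
Suppose that Assumption~\ref{subexp} holds. The representation
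\begin{equation}\label{eq:dual}
R_m(X)=\bigcap_{(w,\S,\Q)\in\D}\{z\in\R^n\mid w\T z\geq c_m(X;w,\S,\Q)\}
\end{equation}
holds for every lower semicontinuous quasiconvex risk measure $\rho$, every shock $X$ and every $m\in\R$ if and only if the conditions of Theorem~\ref{main} hold. In that case, for all such $\rho$ and $X$, we also have
\begin{equation}\label{eq:dual2}
\rho(\Lambda(X))=\sup_{(w,\S,\Q)\in\D}\beta_\rho\Big(\Q,\ w\T\E_\S[-X]-\E_\Q\Big[\Phi_w\Big(w\cdot\frac{d\S}{d\Q},w\T X\Big)\Big]\Big).
\end{equation}
\end{theorem}

The measures $\S_i$ are supplied by the next lemma.

\begin{lemma}\label{certificate}
Suppose that $U=\R^n$ and that $\Lambda$ is budget concave at $w\in\R^n_+\setminus\{0\}$. Let $X$ be a shock and $\Q\in\M(\P)$. If $z=0$ maximizes $\E_\Q[\Lambda(X+z)]$ over $w^\perp$, then there are $\kappa>0$ and $\S$ such that $(\kappa w,\S,\Q)\in\D$ and $\E_\Q[\Lambda(X)]=\Gamma(X;\kappa w,\S,\Q)$.
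\end{lemma}

\begin{proof}[Proof of Theorem~\ref{dual}]
The right side of \eqref{eq:dual} is convex, so the representation implies Theorem~\ref{main}(ii).

Conversely, suppose that the conditions of Theorem~\ref{main} hold. We claim that, for all $X$ and $\Q$, equality holds in \eqref{eq:weak} for some $w$ and $\S$. Let $G(z)\coloneqq\E_\Q[\Lambda(X+z)]$. By Theorem~\ref{main}(v) and Lemma~\ref{certificate}, it is enough to find $w\in W\setminus\{0\}$ such that $0$ maximizes $G$ over $w^\perp$.

If $\Lambda$ is a ridge function, every $w\in W\setminus\{0\}$ works by Lemma~\ref{cones}. Otherwise, $G$ is continuous by Proposition~\ref{lipschitz} and quasiconcave by Theorem~\ref{main}(i). Hence, $O\coloneqq\{z\mid G(z)>G(0)\}$ is open and convex, $0\notin O$, and $O+K\subseteq O$. If $O$ is empty, again every $w\in W\setminus\{0\}$ works. If not, separation gives $w\neq0$ with $w\T z>0$ on $O$, and $O+K\subseteq O$ forces $w\in W$. This proves the claim.

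Since $\beta_\rho$ is increasing in its second argument, \eqref{eq:dual2} follows from the claim, \eqref{eq:rho} and \eqref{eq:weak}.

The inclusion $\subseteq$ in \eqref{eq:dual} follows from \eqref{eq:chain}. Let $z\notin R_m(X)$. By \eqref{eq:rho}, we have $\E_\Q[-\Lambda(X+z)]>\alpha_\rho(\Q,m)$ for some $\Q$. As $\varepsilon\downarrow0$, the random variables $\Lambda(X+z+\varepsilon\one)$ decrease to $\Lambda(X+z)$. So the same inequality holds at $z'\coloneqq z+\varepsilon\one$ for some $\varepsilon>0$. The claim, applied to $X+z'$, gives $w$ and $\S$ with $-\Gamma(X+z';w,\S,\Q)>\alpha_\rho(\Q,m)$. Then, $c_m(X;w,\S,\Q)\geq w\T z'>w\T z$, so $z$ is not in the intersection.
\end{proof}

As in \cite{aa,ararat}, one may think of $\Q$ as society's model, of $\S_i$ as the model of institution $i$, and of $w_i$ as the price of its capital. If $\Phi_w$ is replaced with $\Phi$, then $c_m$ becomes the expected loss $w\T\E_\S[-X]$ minus a divergence and a penalty, which is the form known for concave $\Lambda$. The new feature is that the cost of a disagreement between $\S$ and $\Q$ depends, in each scenario, on the aggregate wealth $w\T X+c$ after the injection. Only the distribution of this wealth among the institutions is dualized. This leaves room for nonconcave effects of its total.

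\subsection{Two special cases}

We now examine how far the conditions of Theorem~\ref{main} are from concavity. We call $\Lambda$ \emph{piecewise affine} if there are finitely many hyperplanes such that $\Lambda$ is affine on each component of their complement in $U$. Continuity is not assumed.

\begin{corollary}\label{piecewise}
A piecewise affine aggregation function satisfies the conditions of Theorem~\ref{main} if and only if it is concave or a ridge function.
\end{corollary}

The second case is $W=\R^n_+$. It means that no direction with a negative component improves the aggregate outcome in all states.

\begin{proposition}\label{full}
Suppose that Assumption~\ref{subexp} holds and $W=\R^n_+$.\\
(i) Let $\Lambda$ be twice continuously differentiable. The conditions of Theorem~\ref{main} hold if and only if, at every point, the Hessian is either negative semidefinite, or invertible with exactly one positive eigenvalue and an entrywise nonnegative inverse.\\
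(ii) Suppose that the conditions of Theorem~\ref{main} hold, and let $s\in[0,1]$. Then,
\begin{equation}\label{eq:power}
\Lambda((1-s)x+sy)\geq\Lambda(x)+s^{\frac n{n-1}}\big(\Lambda(y)-\Lambda(x)\big)\quad\text{whenever }x\leq y.
\end{equation}
Consequently, for all $x,y\in\R^n$,
\[
\Lambda((1-s)x+sy)\geq(1-s)\Lambda(x)+s\Lambda(y)-\frac{|\Lambda(y)-\Lambda(x)|}{2n}.
\]
\end{proposition}

Example~\ref{ex:cobb} shows that the exponent in \eqref{eq:power} cannot be lowered.

\section{Minimal total capital}\label{sec:scalar}

In this section, we fix a price vector $w\in\R^n_{++}$ and study
\[
r_m(X)\coloneqq\inf\{w\T z\mid z\in R_m(X)\}.
\]
The set $R_m(X)$ is now allowed to be nonconvex. We assume that large transfers between institutions are harmful.

\begin{assumption}\label{coercive}
We have $U=\R^n$, and for each $x\in\R^n$, $\Lambda(x+z)\to-\infty$ as $\|z\|\to\infty$ with $z\in w^\perp$. Moreover, there are $p\geq1$ and $C>0$ such that
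\[
-C(1+\|z\|^p)\leq\Lambda(z)\leq C-\frac{\|z\|^p}{C},\qquad z\in w^\perp.
\]
\end{assumption}

\begin{theorem}\label{scalar}
Suppose that Assumption~\ref{coercive} holds, and let $\tau\in(0,1]$. The following are equivalent.\\
(i) $\Lambda$ is budget concave at $w$.\\
(ii) For every lower semicontinuous quasiconvex risk measure $\rho$, every shock $X$ and every $m\in\R$,
\[
r_m(X)=\sup\Big\{\frac{c_m(X;\kappa w,\S,\Q)}{\kappa}\ \Big|\ \kappa>0,\ (\kappa w,\S,\Q)\in\D\Big\}.
\]
(iii) For all $\rho$, $X$ and $m$ as in (ii),
\begin{equation}\label{eq:penalty}
r_m(X)=\sup_{\Q\in\M(\P)}\inf\{w\T z\mid\E_\Q[-\Lambda(X+z)]\leq\alpha_\rho(\Q,m)\}.
\end{equation}
(iv) For every shock $X$ with finitely many values, the minimizers of $\ES_\tau(\Lambda(X+z))$ over $z\in w^\perp$ form a convex set.
\end{theorem}

Up to sign, \eqref{eq:penalty} is the penalty formula of \cite[Thm.~4.6]{aa} for the composition of $\rho$ with $z\mapsto\Lambda(X+z)$, evaluated at $-w$. We do not use that theorem. In our proof, compactness comes from the capital variable.

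Both converse implications pass through the inequality
\begin{equation}\label{eq:like}
\Lambda(x+z)\geq\tfrac12\Lambda(x+v)+\tfrac12\Lambda(x-v).
\end{equation}
It says that the transfer $z$ does at least as well in scenario $x$ as a fair lottery between the transfers $v$ and $-v$. The next two propositions are proved in Appendix~\ref{app:C}.

\begin{proposition}\label{walk}
Suppose that Assumption~\ref{coercive} holds. Suppose also that, for every $v\in w^\perp$ and every finite set $F\subseteq\R^n$, there is $z\in w^\perp$ satisfying \eqref{eq:like} for all $x\in F$. Then, $\Lambda$ is budget concave at $w$.
\end{proposition}

Given $F=\{x_1,\ldots,x_k\}\subseteq\R^n$, let $\Delta$ be the set of probability vectors in $\R^k_{++}$. For $q\in\Delta$, let $M_F(q)$ be the set of maximizers of $\sum_jq_j\Lambda(x_j+z)$ over $z\in w^\perp$. Closedness of graphs below is relative to $\Delta\times w^\perp$.

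\begin{proposition}\label{fixed}
Under Assumption~\ref{coercive}, the correspondence $M_F$ has nonempty values and a closed graph. Suppose that there is a correspondence $N$ on $\Delta$ with nonempty convex values and a closed graph such that $N(q)\subseteq M_F(q)$ for all $q$. Then, for every $v\in w^\perp$, there is $z\in w^\perp$ satisfying \eqref{eq:like} for all $x\in F$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{scalar}]
By \eqref{eq:chain}, the supremum in (ii) is at most the supremum in (iii), which is at most $r_m(X)$. In particular, (ii) implies (iii).

(i)$\Rightarrow$(ii): Let $c<r_m(X)$ be real, and put $H\coloneqq\{z\mid w\T z=c\}$ and $G_\Q(z)\coloneqq\E_\Q[\Lambda(X+z)]$. On $H$, each $G_\Q$ is finite and concave, hence continuous. It tends to $-\infty$ at infinity because $X$ is bounded above by a constant vector.

We claim that $G_\Q<-\alpha_\rho(\Q,m)$ on $H$ for some $\Q$. This is clear if $\alpha_\rho(\cdot,m)$ takes the value $-\infty$. Otherwise, consider the compact sets $\{z\in H\mid G_\Q(z)+\alpha_\rho(\Q,m)\geq0\}$ for those $\Q$ with finite penalty. Since $H\cap R_m(X)=\emptyset$, \eqref{eq:rho} shows that this family is nonempty and has empty intersection. Thus finitely many of these sets, indexed by $\Q_1,\ldots,\Q_l$, have empty intersection. By continuity and coercivity, there is $\varepsilon>0$ with
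\[
\min_{j}\big(G_{\Q_j}(z)+\alpha_\rho(\Q_j,m)\big)\leq-\varepsilon,\qquad z\in H.
\]
If finitely many finite concave functions on a convex set are nowhere simultaneously positive, then some convex combination of them is nonpositive (\cite[Thm.~21.1]{rock}). So there is a probability vector $\theta$ with $\sum_j\theta_j(G_{\Q_j}+\alpha_\rho(\Q_j,m))\leq-\varepsilon$ on $H$. As $\alpha_\rho(\cdot,m)$ is convex, $\Q\coloneqq\sum_j\theta_j\Q_j$ satisfies the claim.

Let $z_0$ maximize $G_\Q$ over $H$. Lemma~\ref{certificate}, applied to $X+z_0$, gives $\kappa$ and $\S$ with $-\Gamma(X+z_0;\kappa w,\S,\Q)>\alpha_\rho(\Q,m)$. Hence, $c_m(X;\kappa w,\S,\Q)\geq\kappa c$. Since $c<r_m(X)$ is arbitrary, (ii) follows.

(iii)$\Rightarrow$(i): Let $v\in w^\perp$ and let $F$ be finite and nonempty. Let $X$ be uniformly distributed on $F$, and define
\[
Y_0\coloneqq\tfrac12\Lambda(X+v)+\tfrac12\Lambda(X-v),\qquad\rho(Y)\coloneqq\esssup(Y_0-Y).
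\]
This $\rho$ is decreasing, convex and lower semicontinuous, and $\alpha_\rho(\Q,0)=\E_\Q[-Y_0]$. The set $R_0(X)$ is closed and consists of all $z$ satisfying \eqref{eq:like} on $F$.

For every $\Q$, at least one of $z=\pm v$ is feasible for the infimum in \eqref{eq:penalty} with $m=0$. So $r_0(X)\leq0$. By monotonicity, for each $\varepsilon\in(0,1]$ there is $z_\varepsilon\in R_0(X)$ with $w\T z_\varepsilon=\varepsilon$. The points $z_\varepsilon+(1-\varepsilon)\one/(w\T\one)$ lie in the compact set $R_0(X)\cap\{z\mid w\T z=1\}$. Hence, $z_\varepsilon$ has a limit point as $\varepsilon\downarrow0$, and this point lies in $R_0(X)\cap w^\perp$. Proposition~\ref{walk} gives (i).

(i)$\Rightarrow$(iv): The objective function is convex on $w^\perp$.

(iv)$\Rightarrow$(i): By Remark~\ref{pad}, every set $M_F(q)$ is convex. Apply Proposition~\ref{fixed} with $N=M_F$, and then Proposition~\ref{walk}.
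\end{proof}

Taking $N$ single-valued in Proposition~\ref{fixed} and applying Proposition~\ref{walk}, we also obtain the following.

\begin{corollary}
Suppose that Assumption~\ref{coercive} holds and that $\Lambda$ is not budget concave at $w$. Then, there is a finite set $F$ of scenarios such that $M_F$ has no continuous selection on $\Delta$.
\end{corollary}

In such a model, every rule that allocates a fixed budget optimally has a jump: an arbitrarily small revision of the scenario probabilities can move a fixed amount of capital between institutions.

\section{Examples}\label{sec:ex}

\subsection{Nonconcave aggregation with convex values}

\begin{example}\label{ex:cobb}
(Total loss with increasing returns) Let $\varepsilon>0$ and
\[
\Lambda(x)=P(x)-L\sum_{i=1}^nx_i^-,\qquad P(x)\coloneqq\prod_{i=1}^n\big(\varepsilon+\min\{x_i^+,1\}\big)^{\frac1{n-1}},\qquad x\in\R^n,
\]
where $L$ bounds the partial derivatives of $P$ on $(0,1)^n$. The term $P$ models an output to which the institutions contribute complementary capital. The function $\Lambda$ is increasing and Lipschitz. Each $Le_i$ is its gradient on an open set, so $W=\R^n_+$.

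Let $v\in w^\perp$ for some $w\in\R^n_+\setminus\{0\}$. Then, $v$ has at most $n-1$ positive and at most $n-1$ negative entries. On each smooth piece of a profile in direction $v$, the second derivative at the point $x$ is
\[
\frac{P(x)}{(n-1)^2}\Big(\Big(\sum_{i=1}^nu_i\Big)^2-(n-1)\sum_{i=1}^nu_i^2\Big),\qquad u_i\coloneqq\frac{v_i}{\varepsilon+x_i^+}1_{(0,1)}(x_i).
\]
We have $|\sum_iu_i|\leq\max\{\sum_iu_i^+,\sum_iu_i^-\}$, and each of these two sums has at most $n-1$ nonzero terms. So the second derivative is nonpositive by the Cauchy--Schwarz inequality. The $i$th partial derivative of $\Lambda$ can only drop when $x_i$ increases through $0$ or $1$, so all kinks of the profile are concave as well. Hence, Theorem~\ref{main}(v) holds and Theorem~\ref{dual} applies.

On the other hand, $\Lambda(t\one)=(\varepsilon+t)^{n/(n-1)}$ is strictly convex on $[0,1]$. Letting $\varepsilon\downarrow0$ shows that the exponent in \eqref{eq:power} is optimal. Comparing $1_A\one$ and $1_{A^c}\one$ with their average, where $\P(A)=\frac12$, shows that $X\mapsto\E[-\Lambda(X)]$ is not quasiconvex, although all sets $R_m(X)$ are convex.

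The power $1/(n-1)$ of a determinant plays a similar role in \cite{serre}, through its concavity along singular directions.
\end{example}

\begin{example}
(A nonzero exponent) Let $U=\R^2_{++}$ and $\Lambda(x)=e^{x_1}(e^{x_2}-1)$. The profiles in a direction $(a,-b)\T$ with $a,b>0$ have the form $Ae^{(a-b)t}-Be^{at}$ with $A,B>0$. They are decreasing if $a\leq b$ and $a$-concave if $a>b$. So the directional condition holds. In direction $(2,-1)\T$, the first and second derivatives are $e^{x_1}(e^{x_2}-2)$ and $e^{x_1}(e^{x_2}-4)$. This direction is nonmonotone and has nonconcave profiles. Hence, nonzero exponents are needed in Definition~\ref{def:dir}(iv).
\end{example}

\subsection{Clearing networks}

Let $\bar p_i>0$ be the total liabilities of bank $i$, and let $a_{ij}$ be the fraction owed to node $j$. Node $0$ is society, and we assume $a_{i0}>0$ for all $i$.

\begin{example}
(Eisenberg--Noe model with aggregate price feedback) For $x\in\R^n$, let
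\[
\Lambda_0(x)\coloneqq\max\Big\{\sum_{i=1}^na_{i0}p_i\ \Big|\ \forall i\colon p_i\leq\bar p_i,\ p_i\leq x_i+\sum_{j=1}^na_{ji}p_j\Big\}.
\]
This is the linear program of \cite[Sect.~6.3]{aa} without the constraint $p\geq0$, which makes it finite on $\R^n$. The function $\Lambda_0$ is increasing, concave and Lipschitz. For some constant $C_0$, the constraints give $\Lambda_0(x)\leq C_0+a_{i0}x_i$ for every $i$.

Suppose that bank $i$ also holds $y_i\geq0$ units of an illiquid asset. Let its price be $\pi(\one\T x)$, where $\pi\colon\R\to\R_+$ is any increasing right-continuous function of aggregate liquidity. The aggregation function is then
\[
\Lambda(x)=\Lambda_0\big(x+\pi(\one\T x)y\big).
\]
It is budget concave at $w=\one$ and satisfies Assumption~\ref{coercive} with exponent $1$. By Theorem~\ref{scalar}, the minimal total capital has an exact dual representation, even if the price has jumps.

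The same is true for $\Lambda_0(x)=-\sum_ix_i^-$. In this case, with $n=2$, $y=\one$ and $\pi=1_{[0,\infty)}$, we have $\Lambda(2,-2)=\Lambda(0,-1)=-1$ and $\Lambda(1,-\frac32)=-\frac32$. Thus \eqref{eq:penalty} can hold when $\Lambda$ is not quasiconcave.
\end{example}

\begin{example}
(Rogers--Veraart model) In the model of \cite{rogers}, suppose that a defaulting bank loses a positive fraction of its external assets. Let $\Lambda$ be the payment to society at the greatest clearing vector, with $U=\R^n_{++}$. It is increasing and upper semicontinuous, because the clearing map has these properties jointly in assets and payments.

Let $b_i\coloneqq\bar p_i-\sum_ja_{ji}\bar p_j$, and suppose that $b_1,b_2>0$. The maximum of $\Lambda$ is attained exactly when $x\geq b$. At such a point with $x_1=b_1$ and $x_2=b_2$, the function jumps down in both directions $\pm(e_1-e_2)$. So it is discontinuous and not a ridge function. By Proposition~\ref{lipschitz} and Theorem~\ref{main}, for every such network and every $\tau$, some shock with at most three values has a nonconvex set $R_m(X)$ under $\ES_\tau$. The nonconvexity observed in \cite{milp} is therefore present for arbitrarily small default costs.
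\end{example}

\section{Conclusion}\label{sec:conc}

For deterministic capital allocations, convexity of all values is equivalent to natural quasiconcavity in the capital variable, and both are described by the directional condition. For aggregation functions on $\R^n$ with subexponential losses, this condition is necessary and sufficient for the dual representation \eqref{eq:dual}. The gain over concavity is real but limited. Among piecewise affine functions, only ridge functions are added. With subexponential losses and a full price cone, the relative failure of concavity is at most $1/(2n)$. At one fixed price vector the class is much larger: under Assumption~\ref{coercive}, duality requires only concavity on the budget hyperplanes.

Our necessary conditions concern properties that hold for all shocks and all risk levels. They do not exclude convexity for a particular shock or level. We have also not classified the admissible aggregation functions for each fixed quasiconvex risk measure. We have done so for expected shortfall, for certainty equivalents and, when $\Lambda$ is continuous, for coherent risk measures with the Lebesgue property.

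\appendix

\section{Proofs of the results in Section~\ref{sec:dir}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{cones}]
Clearly, $K$ is a cone containing $\R^n_+$. Let $v,v'\in K$. A segment in $U$ with direction $v+v'$ can be traversed inside $U$ by small alternating steps along $v$ and $v'$. So $v+v'\in K$. If $v_k\in K$ and $v_k\to v$, then $\Lambda(x+tv)\geq\limsup_k\Lambda(x+tv_k)\geq\Lambda(x)$ whenever $t\geq0$ and $x,x+tv\in U$. So $K$ is closed. Since $\Lambda$ is nonconstant, $K\neq\R^n$, and $\{0\}\neq W\subseteq\R^n_+$ follows.

By the bipolar theorem, $K=\{v\mid\forall w\in W\colon w\T v\geq0\}$. This gives the description of the nonmonotone directions, which form the open set $\R^n\setminus(K\cup-K)$. This set is empty exactly when $W$ contains no two linearly independent vectors, that is, when $W=\R_+w$ for some $w$. Then, $w^\perp\subseteq K\cap-K$, so $\Lambda$ is constant on each convex set $U\cap\{x\mid w\T x=t\}$. Conversely, if $\Lambda$ depends only on $a\T x$, then $a^\perp\subseteq K$, and hence $W\subseteq\R a$.
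\end{proof}

\begin{proof}[Proof of Proposition~\ref{lipschitz}]
By Lemma~\ref{cones}, there is a basis $v_1,\ldots,v_n$ of nonmonotone directions. Given $x\in U$, choose $r>0$ such that $x+\sum_it_iv_i\in U$ for all $t\in[-2r,2r]^n$. On this cube, $t\mapsto\Lambda(x+\sum_it_iv_i)$ is bounded and $\lambda_i$-concave in $t_i$, where $\lambda_i$ does not depend on the other variables. A bounded $\lambda_i$-concave function on $[-2r,2r]$ is Lipschitz on $[-r,r]$, with a constant depending only on $r$, $\lambda_i$ and the bound. Changing one variable at a time proves the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{budget}]
Suppose that the directional condition holds, and let $v$ be nonmonotone with exponent $\lambda$. Some profile $f$ has $f(t_1)<f(t_0)$ with $t_0<t_1$. If $\lambda>0$, then $f(t)\leq f(t_1)-c(e^{\lambda t}-e^{\lambda t_1})$ for some $c>0$ and all $t>t_1$. This contradicts Assumption~\ref{subexp}. Replacing $v$ with $-v$ excludes $\lambda<0$. So all profiles in nonmonotone directions are concave.

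Now let $w\in W\setminus\{0\}$ and $v\in w^\perp$. We show that
\begin{equation}\label{eq:mid}
\Lambda(x)\geq\tfrac12\Lambda(x+v)+\tfrac12\Lambda(x-v),\qquad x\in\R^n.
\end{equation}
If $v$ is orthogonal to all of $W$, then $v\in K\cap-K$ and equality holds. Otherwise, after changing the sign of $v$ if necessary, $\tilde w\T v>0$ for some $\tilde w\in W$. For small $\varepsilon>0$, the direction $v-\varepsilon\one$ is then nonmonotone by Lemma~\ref{cones}. Hence,
\[
\Lambda(x+\varepsilon\one)\geq\tfrac12\Lambda(x+v)+\tfrac12\Lambda(x-v+2\varepsilon\one)\geq\tfrac12\Lambda(x+v)+\tfrac12\Lambda(x-v).
\]
Upper semicontinuity gives \eqref{eq:mid}. A locally bounded midpoint concave function is concave, so $\Lambda$ is budget concave at $w$.

Conversely, let $v$ be nonmonotone. By Lemma~\ref{cones}, a positive combination of two nonzero elements of $W\subseteq\R^n_+$ is orthogonal to $v$. Budget concavity at this vector shows that all profiles in direction $v$ are concave.
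\end{proof}

\section{Proofs of some results in Section~\ref{sec:convex}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{helly}]
For $T=(a,b,c)$, let $d_T(\mu)\coloneqq b-(1-\mu)a-\mu c$. The triple is unimodal if and only if $\max_{\mu\in[0,1]}d_T(\mu)\geq0$. For $T,T'\in\mathcal T$, the minimax theorem for matrix games gives
\[
\max_{\mu\in[0,1]}\min\{d_T(\mu),d_{T'}(\mu)\}=\min_{q\in[0,1]}\max_{\mu\in[0,1]}d_{qT+(1-q)T'}(\mu)\geq0.
\]
So the compact intervals $\{\mu\in[0,1]\mid d_T(\mu)\geq0\}$, $T\in\mathcal T$, intersect pairwise. Hence, they have a common point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{exponent}]
For $a,b>0$ and real $\lambda\neq0$, let
\[
\nu_\lambda(a,b)\coloneqq\frac{1-e^{-\lambda a}}{e^{\lambda b}-e^{-\lambda a}}.
\]
This extends continuously to $\lambda\in[-\infty,+\infty]$, with $\nu_0=a/(a+b)$, $\nu_{+\infty}=0$ and $\nu_{-\infty}=1$. Consider the inequality
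\begin{equation}\label{eq:three}
f(t)\geq(1-\nu_\lambda(a,b))f(t-a)+\nu_\lambda(a,b)f(t+b),
\end{equation}
for points in the domain of $f$. For real $\lambda$, its validity for all $t,a,b$ is equivalent to $\lambda$-concavity.

Since $\nu_\lambda(h,h)=1/(1+e^{\lambda h})$, there is $\lambda_h\in[-\infty,+\infty]$ with $\nu_{\lambda_h}(h,h)=\mu_h$. We claim that \eqref{eq:three} holds with $\lambda=\lambda_h$ whenever $a$ and $b$ are integer multiples of $h$. If $\lambda_h$ is real, \eqref{eq:step} is the concavity inequality in the variable $e^{\lambda_ht}$ (or $t$, if $\lambda_h=0$) for consecutive points of a grid of step $h$. It implies the concavity inequality for any three points of that grid. If $\lambda_h$ is infinite, the claim follows by chaining \eqref{eq:step}.

Take $h=1/k!$ and pass to a subsequence along which $\lambda_h$ converges to some $\lambda\in[-\infty,+\infty]$. Then, \eqref{eq:three} holds with this $\lambda$ for all $f\in\mathcal P$, all $t$ and all rational $a,b>0$.

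Suppose that $\lambda=+\infty$. Given $s<t$ in the domain of $f$, choose $t_k\to t$ with $t_k-s$ positive and rational. Since the domain is open, \eqref{eq:three} gives $f(t_k)\geq f(s)$. Upper semicontinuity gives $f(t)\geq f(s)$. So all members of $\mathcal P$ are increasing. Similarly, all are decreasing if $\lambda=-\infty$.

Suppose that $\lambda$ is real. A quasiconcave function on an interval has at most two monotone pieces, so its continuity points are dense. Let $s<t<s'$, where $s'$ is a continuity point of $f$. Approximate $t$ and $s'$ by points at rational distance from $s$. By upper semicontinuity at $t$, \eqref{eq:three} holds for the points $s,t,s'$. Letting $t\downarrow s$ gives $\liminf_{t\downarrow s}f(t)\geq f(s)$. The same argument works from the left. Hence, $f$ is continuous, and \eqref{eq:three} extends to all real $a,b>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{coherent}]
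We have $\rho(c)=-c$ for constants, so $\Lambda$ is quasiconcave. Since the space is atomless and $\rho$ has the Lebesgue property, for every $q\in[0,1]$ there is an event $A$ with $\rho(-1_A)=q$. Then,
\begin{equation}\label{eq:two}
\rho(a1_A+b1_{A^c})=-qa-(1-q)b\quad\text{whenever }a\leq b.
\end{equation}
Fix a nonmonotone direction $v$. An \emph{arc} is the restriction of a profile in direction $v$ to an open interval. We call it \emph{rising} if it is increasing and nonconstant, and \emph{falling} if it is decreasing and nonconstant. Arcs of both kinds exist.

\emph{Step 1.} Let $f$ be a rising arc and $g$ a falling arc with disjoint ranges. We show that they are $\lambda$-concave for a common $\lambda$. Fix $h>0$ and consider all triples of values of $f$ or of $g$ at points $t-h,t,t+h$. A convex combination of two triples from the same arc is monotone, hence unimodal. For triples from different arcs, one lies entirely below the other. So \eqref{eq:two} applies, and the hypothesis gives unimodality as in the proof of Theorem~\ref{main}. Lemmas~\ref{helly} and~\ref{exponent} yield the common $\lambda$, because the two monotone alternatives are excluded.

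\emph{Step 2.} By continuity, there are two falling arcs whose ranges are at positive distance. A rising arc with sufficiently small range misses one of these ranges, so it is $\lambda$-concave for some $\lambda$. The same holds for falling arcs. Near any point, a profile is either monotone, or has a maximum there with a rising arc on its left and a falling arc on its right. In the latter case, the one-sided derivatives are finite and the derivative jumps downward, if at all. Hence, every profile $f$ is locally Lipschitz, $f'$ has locally bounded variation, and the singular part of the derivative of $f'$ is nonpositive. Let $f''$ denote the pointwise derivative of $f'$, which exists almost everywhere.

\emph{Step 3.} Let $f,g$ be profiles. Suppose that $f''(s)$ and $g''(t)$ exist, $f'(s)>0>g'(t)$ and $f(s)\neq g(t)$. Step 1, applied to short arcs around $s$ and $t$, gives
\[
\frac{f''(s)}{f'(s)}\leq\frac{g''(t)}{g'(t)}.
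\]
For given $s$, at most one $t$ has $g'(t)<0$ and $g(t)=f(s)$. Therefore,
\[
\lambda\coloneqq\inf_g\ \essinf_{\{g'<0\}}\frac{g''}{g'},
\]
with the infimum taken over all profiles, satisfies $f''(s)\leq\lambda f'(s)$ at every such $s$. It is finite because rising and falling arcs exist. By its definition, $f''\leq\lambda f'$ also holds almost everywhere on $\{f'<0\}$. Finally, $f''=0$ almost everywhere on $\{f'=0\}$. By Step 2, $e^{-\lambda t}f'(t)$ is decreasing, so every profile $f$ is $\lambda$-concave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{certificate}]
We use the following standard result (\cite{rw}). If $f(\omega,\cdot)$ is finite and concave on a finite-dimensional space and $f(\cdot,z)$ is integrable for each $z$, then every supergradient of $\E[f(\cdot,z)]$ at $z=0$ is the expectation of an integrable selection of supergradients of $f(\omega,\cdot)$ at $0$.

Applied under $\Q$ on $w^\perp$, it gives a $w^\perp$-valued random vector $V$ such that $\E_\Q[V]=0$ and, $\Q$-almost surely,
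\begin{equation}\label{eq:super}
\Lambda(X+z)\leq\Lambda(X)+V\T z\quad\text{for all }z\in w^\perp.
\end{equation}
Taking $z=-V/\|V\|$ on $\{V\neq0\}$ shows that $V$ is bounded. If $w_i=0$, then $z=e_i$ gives $V_i\geq0$, and hence $V_i=0$ $\Q$-almost surely. So $Y\coloneqq\kappa w+V\geq0$ for a large constant $\kappa>0$.

Set $\frac{d\S_i}{d\Q}\coloneqq Y_i/(\kappa w_i)$ if $w_i>0$, and $\S_i\coloneqq\Q$ otherwise. Then, $(\kappa w,\S,\Q)\in\D$ and $\kappa w\cdot\frac{d\S}{d\Q}=Y$. Since $Y\T z=V\T z$ on $w^\perp$, \eqref{eq:super} says that $\Phi_{\kappa w}(Y,\kappa w\T X)=\Lambda(X)-Y\T X$. Taking expectations under $\Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{piecewise}]
Concave functions and ridge functions satisfy the directional condition. Conversely, suppose that the condition holds and $\Lambda$ is not a ridge function. Then, $\Lambda$ is continuous by Proposition~\ref{lipschitz}.

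Let $x\in U$ lie on exactly one of the hyperplanes, with normal $\nu$. Near $x$, we have $\Lambda(x+z)=\Lambda(x)+a\T z+\gamma(\nu\T z)^+$ for some $a\in\R^n$ and $\gamma\in\R$. By Lemma~\ref{cones}, there is a nonmonotone $v$ with $\nu\T v\neq0$. The derivative of its profile through $x$ jumps by $\gamma|\nu\T v|$. The derivative of a $\lambda$-concave function cannot jump upward, so $\gamma\leq0$ and $\Lambda$ is concave near $x$.

It follows that $\Lambda$ is concave on every segment in $U$ that avoids the pairwise intersections of the hyperplanes. These intersections have codimension at least two, so such segments are dense. By continuity, $\Lambda$ is concave.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{full}]
(i) Theorem~\ref{main}(v) says that each Hessian $H$ is negative semidefinite on $w^\perp$ for all $w\in\R^n_+\setminus\{0\}$. Suppose that this holds and $v\T Hv>0$ for some $v$. Then, $H$ has exactly one positive eigenvalue. If $Hk=0$ with $k\neq0$, the quadratic form is positive at $v+tk$ for all $t$. For some $t$, this vector lies in a hyperplane $e_i^\perp$, which is a contradiction. So $H$ is invertible.

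Now let $H$ be any invertible symmetric matrix with exactly one positive eigenvalue. The hyperplane $w^\perp$ is the $H$-orthogonal complement of $H^{-1}w$. So $H$ is negative semidefinite on it if and only if $w\T H^{-1}w\geq0$. This holds on $\R^n_+$ if $H^{-1}$ is entrywise nonnegative. Conversely, the set $\{w\neq0\mid w\T H^{-1}w\geq0\}$ consists of the two halves of a Lorentz cone, and the bilinear form of $H^{-1}$ is nonnegative on pairs from the same half. If this set contains the connected set $\R^n_+\setminus\{0\}$, then $e_i\T H^{-1}e_j\geq0$ for all $i,j$.

(ii) Let $x\leq y$, and put $f(u)\coloneqq\Lambda(x+u\cdot(y-x))-\Lambda(x)\geq0$ for $u\in[0,1]^n$. Fix $r\in[0,1]$, and let $T_iu\coloneqq ru+(1-r)u_ie_i$, which multiplies all coordinates except the $i$th by $r$. Budget concavity at $e_i$ gives
\[
f(T_iu)\geq rf(u)+(1-r)f(u_ie_i)\geq rf(u).
\]
Since $T_1\cdots T_n\one=r^{n-1}\one$, we get $f(r^{n-1}\one)\geq r^nf(\one)$. This is \eqref{eq:power} with $s=r^{n-1}$.

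For comparable $x,y$, the last assertion follows from
\[
\max_{s\in[0,1]}\big(s-s^{\frac n{n-1}}\big)=\frac1n\Big(1-\frac1n\Big)^{n-1}\leq\frac1{2n}.
\]
For incomparable $x,y$, the vector $y-x$ is orthogonal to some $w\in\R^n_+\setminus\{0\}$, so $\Lambda$ is concave on the segment between them.
\end{proof}

\section{Proofs of some results in Section~\ref{sec:scalar}}\label{app:C}

\begin{proof}[Proof of Proposition~\ref{walk}]
Fix $v\in w^\perp$. For each $x\in\R^n$, the set of $z\in w^\perp$ satisfying \eqref{eq:like} is compact, by upper semicontinuity and coercivity. These sets have the finite intersection property. So one $z\in w^\perp$ satisfies \eqref{eq:like} for all $x\in\R^n$.

Let $S_k$ be the position of a simple symmetric random walk after $k$ steps. Iterating \eqref{eq:like} gives
\[
\Lambda(kz)\geq\E[\Lambda((k-1)z+S_1v)]\geq\dots\geq\E[\Lambda(S_kv)].
\]
By Assumption~\ref{coercive},
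\[
C-\frac{k^p\|z\|^p}{C}\geq-C\big(1+\|v\|^p\,\E[|S_k|^p]\big).
\]
Khintchine's inequality gives $\E[|S_k|^p]=O(k^{p/2})$. Dividing by $k^p$ and letting $k\to\infty$, we obtain $z=0$. Thus $\Lambda$ is midpoint concave on every hyperplane with normal $w$. Being locally bounded, it is concave there.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fixed}]
Write $u(z)\coloneqq(\Lambda(x_j+z))_{j=1}^k$ and $\bar x\coloneqq x_1\vee\dots\vee x_k$. For $q\in\Delta$, we have $q\T u(z)\leq\Lambda(\bar x+z)$ and $q\T u(0)\geq\min_j\Lambda(x_j)$. By coercivity and upper semicontinuity, all sets $M_F(q)$ are nonempty and lie in one closed ball $B$ of $w^\perp$. Since $u$ is bounded on $B$, the value $\varphi(q)\coloneqq\max_{z\in B}q\T u(z)$ is continuous in $q$.

Let $z_l\in M_F(q_l)$, with $q_l\to q\in\Delta$ and $z_l\to z$. Let $\bar u$ be a limit point of $u(z_l)$. Then, $\bar u\leq u(z)$ by upper semicontinuity, and
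\[
\varphi(q)=q\T\bar u\leq q\T u(z)\leq\varphi(q).
\]
So $z\in M_F(q)$, which shows that the graph is closed. Since all $q_j$ are positive, we also get $\bar u=u(z)$. Hence, $u(z_l)\to u(z)$.

For $\varepsilon\in(0,1/k)$, let $\Delta_\varepsilon\coloneqq\{q\in\Delta\mid\forall j\colon q_j\geq\varepsilon\}$. By the preceding paragraph, $\bigcup_{q\in\Delta_\varepsilon}M_F(q)$ is compact and the restriction of $u$ to it is continuous. By the Tietze theorem, this restriction has a continuous extension $\tilde u\colon B\to\R^k$.

Fix $v\in w^\perp$ and put $y\coloneqq\frac12u(v)+\frac12u(-v)$. On the compact convex set $\Delta_\varepsilon\times B$, consider the correspondence
\[
(q,z)\mapsto\Big(\operatorname*{arg\,min}_{q'\in\Delta_\varepsilon}\ (q')\T(\tilde u(z)-y)\Big)\times N(q).
\]
It has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(q_\varepsilon,z_\varepsilon)$. Since $z_\varepsilon\in M_F(q_\varepsilon)$, we have $\tilde u(z_\varepsilon)=u(z_\varepsilon)$ and $q_\varepsilon\T u(z_\varepsilon)\geq q_\varepsilon\T u(\pm v)$. Therefore,
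\[
q\T(u(z_\varepsilon)-y)\geq q_\varepsilon\T(u(z_\varepsilon)-y)\geq0\quad\text{for all }q\in\Delta_\varepsilon.
\]
Let $z\in B$ be a limit point of $z_\varepsilon$ as $\varepsilon\downarrow0$. By upper semicontinuity, $q\T(u(z)-y)\geq0$ for all $q\in\Delta$. So $u(z)\geq y$, which is \eqref{eq:like} for all $x\in F$.
\end{proof}

\end{document}
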